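# Locality of Critical Clearing Time and Its Sensitivities in Inequality Constrained Lossless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—The critical clearing time (CCT) under ride-through constraints, and its sensitivities, are ordinarily found by simulating the whole network. We prove that in lossless networks they are local quantities. We use the nonlinear swing model, with optional voltage dynamics, on any graph with uniformly bounded degrees and parameters and uniformly positive damping. The angle, voltage and frequency limits may depend on time, but after a fixed time they must confine the state to a box on which the energy is uniformly convex. For fixed voltages, this means a final line-angle limit below 90°. Suppose that instantaneous clearing respects the limits with a fixed margin. Then stability is decided within a time, and within a distance from the fault, that do not depend on the size or topology of the network. Freezing all buses more than $R$ lines away changes the CCT no more than shifting the limits by $(\ell/R)^R$, where $\ell$ is also independent of the network. Relative to the sensitivity to the limits, sensitivities to inertia and damping decay factorially with distance. The 90° threshold is sharp: for every larger angle limit, uniform locality fails.

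## I. Introduction

Renewable generators disconnect when their terminal voltage or frequency leaves a ride-through band, and relays place similar bounds on angles. A fault is therefore survived only if the system returns to equilibrium without breaking any of these limits. The critical clearing time (CCT) measures how long a fault may last before this fails. Its sensitivities tell a planner which settings and resources matter.

By definition, the CCT involves every machine, every relay and an infinite time horizon. Engineers nevertheless expect a distant machine to have little influence on it. Proving this is difficult because large networks have arbitrarily slow modes. A disturbance has time to reach every bus before it dies out, and after an outage the whole network drifts to a new operating point.

Praprost and Loparo [1] described the stability boundary of constrained systems. Sharma, Pushpak, Chinde and Dobson [2] derived CCT sensitivities without constraints. Mishra, Pal and Centeno [3], and the same authors with Biswas [4], derived them with inequality constraints. The paper [3] identifies trajectory sensitivities as the bottleneck at large scale, and its algorithm uses bisection and an unspecified simulation horizon. Singh and Hiskens [5], Mishra et al. [6] and Chertkov [7] gave energy or Lyapunov certificates that respect constraints, but these conditions are only sufficient. Dynamic equivalencing [8] reduces the network outside a study area, relying on coherency or linearization. Shin, Anitescu and Zavala [9] proved spatial decay of sensitivities for graph-structured optimization problems under uniform regularity. The dynamic counterpart of that hypothesis, a uniform spectral gap, fails in large networks.

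In this paper, we show that for lossless networks with suitable limits, a study area and a horizon of fixed size determine the constrained CCT to any prescribed accuracy in the limits. The constraints are what make this true. We assume no spectral gap, small disturbance, transversality or monotonicity in the clearing time. We know of no earlier guarantee of this kind for the CCT of a nonlinear network.

Two of our tools are classical. One is the propagation bound of Lieb and Robinson [10], in the form used for classical lattices [11]. The other is the modified energy of a damped second-order system, as in [12]. The main new step is Lemma 2, which shows that feasible trajectories forget their clearing time at a rate common to all networks in the class.

## II. Stability of Constrained Networks

### A. Network and Contingency

Each bus $i$ of a finite graph has an angle $\theta_i\in\mathbb R$ and a voltage $V_i$. With $\delta_{ij}=\theta_i-\theta_j$,

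$$
\begin{aligned}
M_i\ddot\theta_i+D_i\dot\theta_i&=P_i-\sum_jB_{ij}V_iV_j\sin\delta_{ij},\\
\chi_i\dot V_i&=\kappa_i(E_i-V_i)-\sum_jB_{ij}(V_i-V_j\cos\delta_{ij}).
\end{aligned}\tag{1}
$$

Any angle or voltage may instead be *frozen* at a constant value, in which case its equation is dropped. This covers infinite buses and the fixed-voltage swing model. Buses with $M_i=0$ represent droop-controlled inverters or frequency-dependent loads. The second equation is the flux-decay model.

Collect the free angles and voltages in a vector $q$. Then (1) reads

$$M\ddot q+D\dot q=F(q)=-\nabla U(q),\tag{2}$$

where $M$ and $D$ are diagonal, with entries $0$ and $\chi_i$ for voltages. Here $U=\Phi-\sum_iP_i\theta_i$ and

$$\Phi=\sum_{\text{lines}}B_{ij}\Big(\tfrac12V_i^2+\tfrac12V_j^2-V_iV_j\cos\delta_{ij}\Big)+\sum_{V_i\text{ free}}\tfrac12\kappa_i(V_i-E_i)^2 .$$

The system starts at rest at a pre-fault equilibrium $q^*$. A fault begins at $t=0$ and is cleared at $\tau\in[0,\bar\tau]$. The fault-on and post-fault systems differ from the pre-fault system only on a set $\mathcal F$ of buses. They may change $P_i,\kappa_i,E_i$ for $i\in\mathcal F$, and they may change or remove lines with both ends in $\mathcal F$. Line outages and losses of generation are thus included. The fault is *self-clearing* if the post-fault and pre-fault systems coincide. We write $d(i)$ for the distance from bus $i$ to $\mathcal F$ in the pre-fault graph.

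### B. Limits, Margin and Assumptions

Let $z=Jq+z_0$ list the angles of the post-fault lines and the free voltages. We regard the post-fault $\Phi$ as a function of $z$. The monitored vector $y$ consists of $z$ and the frequencies $\dot\theta_i$, taken right-continuous. The distance of a monitored quantity is the least $d(i)$ among its buses.

Each component has limits $y_k^-(t)$ and $y_k^+(t)$, which may be infinite. The *margin* of the clearing time $\tau$ is

$$\mu(\tau)=\inf_{t\ge0,\;k}\ \min\{y_k^+(t)-y_k(t;\tau),\ y_k(t;\tau)-y_k^-(t)\}.\tag{3}$$

For a self-clearing fault, $\mu(0)$ is just the margin of the operating point.

We call $\tau$ *$s$-stable* if $\mu(\tau)\ge s$ and $y(t;\tau)$ converges to the same equilibrium value as $y(t;0)$. Equilibria are understood up to a common, possibly steady, rotation of the angles. Define

$$t_{cr}(s)=\inf\{\tau\in[0,\bar\tau]:\tau\text{ is not }s\text{-stable}\},\qquad\inf\emptyset=\bar\tau.\tag{4}$$

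Thus $t_{cr}(0)$ is the constrained CCT, and $t_{cr}(s)$ is the CCT after all limits are tightened by $s$. This function is nonincreasing and may jump. We therefore measure errors by an equivalent change of $s$.

The assumptions involve one constant $\Lambda\ge2$.

**(A1)** All degrees and $|\mathcal F|$ are at most $\Lambda$, and $\bar\tau<\Lambda$. In all three stages, $0\le M_i\le\Lambda$, $|P_i|\le\Lambda$, and $D_i,\chi_i,\kappa_i,E_i$ and the susceptances of lines in service lie in $[1/\Lambda,\Lambda]$. Fault-on susceptances may lie anywhere in $[0,\Lambda]$. The post-fault graph is connected.

**(A2)** The operating point satisfies bounds
$$|\delta_{ij}|\le\gamma<\pi/2,\qquad 1/\Lambda\le V_{lo}\le V_i\le V_{hi}\le\Lambda .$$
For $t\ge\Lambda$, the limits on $z$ lie within the box $\mathcal B$ defined by these bounds.

**(A3)** $\nabla^2\Phi(z)\succeq I/\Lambda$ on $\mathcal B$.

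Before time $\Lambda$ the limits are arbitrary, so early swings may pass 90° and voltages may sag deeply.

Assumption (A3) concerns line angles, so it does not impose a spectral gap. For fixed voltages it follows from (A1) and (A2), after enlarging $\Lambda$ in terms of $\gamma$. With free voltages, Young's inequality bounds the Hessian in a direction $(a_{ij},v_i)$ from below by

$$\sum_{\text{lines}}\tfrac12B_{ij}V_{lo}^2\cos\gamma\;a_{ij}^2+\sum_i\Big(\kappa_i-4\frac{V_{hi}}{V_{lo}}\sin\gamma\tan\gamma\sum_jB_{ij}\Big)v_i^2 .$$

It is then enough that the last bracket be uniformly positive, which can be checked bus by bus.

Throughout, $c$ and $C$ denote positive constants depending only on $\Lambda$, and $|\cdot|$ is the Euclidean norm.

## III. Locality Derivation

### A. Overview

For $m\in(0,1]$, set

$$T=C_1m^{-4},\qquad \ell=C_2T,\tag{5}$$

with constants $C_1,C_2\ge1$ chosen in Section III.D. For self-clearing faults we may take $T=C_1m^{-2}$.

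The *window* consists of the times $t\le T$ and the monitored quantities at distance at most $2\ell$. Let $\mu^w(\tau)$ be the infimum (3) restricted to the window. The *$R$-local model* is obtained by freezing every bus with $d(i)>R$ at its pre-fault state. Let $\mu_R(\tau)$ be its margin over the same window, and let $t_R(s)=\inf\{\tau\in[0,\bar\tau]:\mu_R(\tau)<s\}$, with the convention of (4).

**Theorem 1 (locality of CCT).** *There are $C_1,C_2$, depending only on $\Lambda$, with the following property. Assume (A1)–(A3) and $\mu(0)\ge2m$, and let $0\le s\le m$.*

*(i) A clearing time $\tau$ is $s$-stable if and only if $\mu^w(\tau)\ge s$.*

*(ii) For every integer $R\ge2\ell$, with $\varepsilon_R=(\ell/R)^R$,*

$$t_R(s+\varepsilon_R)\le t_{cr}(s)\le t_R(s-\varepsilon_R).\tag{6}$$

*Consequently, $\int_0^m|t_{cr}(s)-t_R(s)|\,ds\le2\bar\tau\varepsilon_R$.*

The condition on $\mu(0)$ excludes only a narrow range of settings. If $s>\mu(0)$, then $t_{cr}(s)=0$. If $0\le s\le\mu(0)-2m$, the theorem applies to the limits tightened by $s$.

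To treat sensitivities, we describe a system by its *local data*. The vector $p_i$ lists $M_i,D_i,\chi_i,\kappa_i,V_i^*$, and the values $B_{ij},\delta_{ij}^*$ of the lines at bus $i$. For $i\in\mathcal F$, it also lists the fault-on and post-fault parameters. The pre-fault $P_i$ and $E_i$ are recovered from the equilibrium equations.

**Theorem 2 (locality of parameter dependence).** *There are nonincreasing weights $\rho_r\le A^{r+1}/r!$, with $A$ depending only on $\Lambda$ and $m$, with the following property. Consider two systems that satisfy (A1)–(A3) and $\mu(0)\ge2m$. Suppose they have the same graphs, frozen coordinates, limits, set $\mathcal F$ and inertias on $\mathcal F$. Put*

$$\eta=\max_i\rho_{d(i)}\|p_i-\tilde p_i\|_\infty .$$

*Then, for $\eta\le s\le m-\eta$,*

$$t_{cr}(s+\eta)\le\tilde t_{cr}(s)\le t_{cr}(s-\eta).\tag{7}$$

This bound applies to finite parameter changes. It remains valid when the mechanism of instability switches, which is the situation that the first-order formulas of [3] do not cover.

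By monotonicity, $t_{cr}'(s)$ exists for almost every $s$. For any $\zeta>0$, it satisfies $|t_{cr}'(s)|\le\bar\tau/\zeta$ outside a set of settings of measure at most $\zeta$.

**Corollary 1 (sensitivities).** *Suppose that $t'_{cr}(s)$ exists at some $s\in(0,m)$, and that the variations below preserve the hypotheses of Theorem 2.*

*(a) If $p$ is the inertia or damping of a bus at distance $r\ge1$, then*
$$\limsup_{\Delta p\to0}\Big|\frac{\Delta t_{cr}(s)}{\Delta p}\Big|\le\rho_r\,|t'_{cr}(s)| .$$

*(b) Let the voltages be fixed, with at least one infinite bus. Suppose that $t_{cr}(s)$ is differentiable in the injections outside $\mathcal F$. Put $S_i=\partial t_{cr}(s)/\partial P_i$, with $S_i=0$ at infinite buses. At every free bus at distance $r\ge2$,*
$$\Big|\sum_jB_{ij}V_iV_j\cos\delta_{ij}^*\,(S_i-S_j)\Big|\le\rho_{r-1}\,|t'_{cr}(s)| .$$

Remote inertia therefore has a factorially small effect. Remote redispatch can have a larger effect, because it changes the operating point near the fault. Its sensitivities solve the static linearized power-flow equation up to a factorially small residual.

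### B. Propagation over a Finite Time

The set $\max_i|V_i|\le\Lambda$ is invariant under (1), since the vector field does not point outward on any face. For $|V_i|\le3\Lambda$, the derivatives of order one to three of each term of $\Phi$ are bounded by $C$. Hence there is a constant $C_0\ge1$ such that, in every stage,

$$|F_\alpha(q)-F_\alpha(\tilde q)|\le C_0\max_{\alpha'\sim\alpha}|q_{\alpha'}-\tilde q_{\alpha'}|.$$

Here $\alpha'\sim\alpha$ means that the two coordinates belong to equal or adjacent buses. Set $L=\Lambda C_0$ and

$$\psi_r(t)=\sum_{k\ge r}\frac{(Lt)^k}{k!}\le e^{Lt}\frac{(Lt)^r}{r!},$$

with $\psi_r=\psi_0$ for $r<0$.

**Lemma 1.** *Let $u$ be piecewise smooth, with $u$ and $M\dot u$ continuous and zero at $t=0$. Suppose that each coordinate $\alpha$ at each bus $i$ satisfies*
$$|M_\alpha\ddot u_\alpha+D_\alpha\dot u_\alpha|\le C_0\max_{\alpha'\sim\alpha}|u_{\alpha'}|+b_i$$
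*on $[0,t]$, with constants $b_i$. Then*
$$\max\{|u_\alpha(t)|,|\dot u_\alpha(t)|\}\le\Lambda\sum_{k\ge0}\frac{(Lt)^k}{k!}\max_{\operatorname{dist}(i,j)\le k}b_j .$$

*Proof.* If $M_\alpha\dot v+D_\alpha v=g$ and $M_\alpha v(0)=0$, then $|v(t)|\le\Lambda\sup_{[0,t]}|g|$ for every $M_\alpha\ge0$. Let $a_i(t)$ be the supremum of $|\dot u_\alpha|$ over $[0,t]$ and over the coordinates at bus $i$. Then
$$a_i(t)\le\Lambda b_i+L\int_0^t\max_{\operatorname{dist}(i,j)\le1}a_j(t')\,dt'.$$
Iteration gives the bound on $\dot u$. Integrating term by term and using $L\ge1$ gives the bound on $u$. ∎

Apply the lemma to $w=q-q^*$. In each stage, $F(q^*)$ is bounded and supported on $\mathcal F$. So, at bus $i$ and for every clearing time,

$$|w_\alpha(t)|+|\dot w_\alpha(t)|\le C\psi_{d(i)}(t).\tag{8}$$

At most $\Lambda^{r+1}$ buses lie at distance $r$. Summing (8) over the buses gives

$$|w(t)|+|\dot w(t)|\le Ce^{Ct}.\tag{9}$$

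### C. Forgetting of the Clearing Time

Put $\beta=1$ for a self-clearing fault and $\beta=1/2$ otherwise.

**Lemma 2.** *Assume (A1)–(A3). Let $q,\tilde q$ be the trajectories for two clearing times, and suppose that $z,\tilde z\in\mathcal B$ on $[\Lambda,t^*]$. There is a constant $T_1$, depending only on $\Lambda$, such that*

$$|y(t)-\tilde y(t)|\le Ct^{-\beta/2}\qquad(4T_1\le t\le t^*).\tag{10}$$

*If $t^*=\infty$, both trajectories converge to the unique post-fault equilibrium in $\mathcal B$.*

*Proof.* All quantities refer to the post-fault system. If no angle is frozen, we pass to the frame rotating at $\omega_s=\sum P_i/\sum D_i$, which replaces $P_i$ by $P_i-D_i\omega_s$. The pre-fault injections sum to zero in this case, so $|\omega_s|\le C/N$ for $N$ buses. Thus (9) remains valid, while $z$ and $y-\tilde y$ are unchanged. In all cases $\|\nabla U(q^*)\|_1\le C$ and $\|J\|\le C$.

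*Step 1: dissipation grows sublinearly.* Let $I(t)=\int_\Lambda^t|\dot q|^2$. Let $X(t)$ be the difference between the largest and smallest angle deviations $\theta_i-\theta_i^*$ over all buses.

If some angle is frozen, every angle deviation is at most $X$ in magnitude. Otherwise the angle components of $\nabla U(q^*)$ sum to zero. Voltages are bounded, so in both cases
$$|\nabla U(q^*)\cdot w|\le C(1+X).$$

The energy $\frac12\dot q^TM\dot q+U(q)-U(q^*)$ has derivative $-\dot q^TD\dot q$. By (9), it is at most $C$ at time $\Lambda$. By (A2) and (A3),
$$U(q)-U(q^*)\ge\nabla U(q^*)\cdot w+\frac{|Jw|^2}{2\Lambda}.$$
Therefore

$$I(t)+|Jw(t)|^2\le C(1+X(t)).\tag{11}$$

Across a post-fault line, the angle deviations differ by at most $2\gamma<\pi$. Follow a path from the smallest deviation to the largest. Every half-open interval of length $\pi$ between these two values contains the deviation of some bus. Using $\lfloor X/\pi\rfloor$ disjoint intervals gives $|w|^2\ge cX^3-C$. On the other hand, the Cauchy–Schwarz inequality and (11) give
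$$|w(t)|^2\le2|w(\Lambda)|^2+2tI(t)\le Ct(1+X).$$
Hence $X\le C\sqrt t$. For a self-clearing fault, $\nabla U(q^*)=0$ and $X$ does not appear in (11). In both cases,

$$I(t)+|Jw(t)|^2\le Ct^{1-\beta}.\tag{12}$$

The same bound holds for $\tilde q$.

*Step 2: a functional for slowly varying stiffness.* Each of the three functions $u=\dot q$, $u=\dot{\tilde q}$ and $u=q-\tilde q$ solves an equation

$$M\ddot u+D\dot u+J^TH(t)Ju=0 .$$

The respective matrices $H$ are $\nabla^2\Phi(z)$, $\nabla^2\Phi(\tilde z)$, and the average of $\nabla^2\Phi$ over the segment from $\tilde z$ to $z$. All have eigenvalues in $[1/\Lambda,C]$. Bounded degrees and third derivatives give
$$\|\dot H\|\le\nu(t):=C\big(|J\dot q|+|J\dot{\tilde q}|\big).$$

With $a=1/(4\Lambda^2)$, define

$$Q[u]=\tfrac12\dot u^TM\dot u+\tfrac12(Ju)^THJu,\qquad W[u]=Q[u]+a\big(u^TM\dot u+\tfrac12u^TDu\big).$$

Since $aM\preceq D/4$, we have $|a\,u^TM\dot u|\le\frac14\dot u^TM\dot u+\frac a4u^TDu$. Hence

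$$c\big(|u|^2+\dot u^TM\dot u\big)\le W[u]\le C\big(|u|^2+\dot u^TM\dot u\big).\tag{13}$$

Differentiation gives

$$\dot Q=-\dot u^TD\dot u+\tfrac12(Ju)^T\dot HJu\le\Lambda\nu Q,\tag{14}$$

and $\dot W=\dot Q+a\,\dot u^TM\dot u-a(Ju)^THJu$. Consequently,

$$\nu\le a/\Lambda\quad\Longrightarrow\quad\dot W[u]\le-c\big(|\dot u|^2+|Ju|^2\big).\tag{15}$$

*Step 3: the motion becomes slow and stays slow.* Multiplying (2) by $\ddot q$ gives

$$\ddot q^TM\ddot q=\frac d{dt}\Big[F\cdot\dot q-\tfrac12\dot q^TD\dot q\Big]+(J\dot q)^T\nabla^2\Phi(z)\,J\dot q .$$

At time $\Lambda$, the bracket is at most $C$ in magnitude. At time $t$, it is at most $\frac\Lambda2|F|^2\le C(1+|Jw|^2)$. Put $Y=W[\dot q]+W[\dot{\tilde q}]$. Integrating and using (12) and (13), we obtain

$$\int_\Lambda^tY\le Ct^{1-\beta}.\tag{16}$$

By (13), there is a constant $Y_0>0$ such that $Y\le Y_0$ implies $\nu\le a/\Lambda$. Since (16) is sublinear, there is a constant $T_1$ such that $Y(t_1)<Y_0$ for some $t_1\in[\Lambda,T_1]$, whenever $t^*\ge T_1$.

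By (15), $Y$ cannot increase while it is at most $Y_0$. It is therefore nonincreasing on $[t_1,t^*]$, and (15) applies there to all three functions $u$. Now (16) gives

$$Y(t)\le Ct^{-\beta}\qquad(2T_1\le t\le t^*).\tag{17}$$

This proves (10) for the frequencies. Integrating (15) for $\dot q$ and $\dot{\tilde q}$ also gives

$$\int_{t/2}^t\nu^2\le CY(t/2)\le Ct^{-\beta}\qquad(4T_1\le t\le t^*).\tag{18}$$

*Step 4: the two trajectories merge.* Take $u=q-\tilde q$. By (9) and (13), $W[u](t_1)\le C$. Since $Q[u]\le C(|\dot u|^2+|Ju|^2)$, (15) gives $\int_{t_1}^{t^*}Q[u]\le C$.

On the interval $[t-t^\beta/2,\,t]$, (18) and the Cauchy–Schwarz inequality give $\int\nu\le C$. By (14), $Q[u](t)\le CQ[u](t')$ for every $t'$ in this interval. Averaging over $t'$ yields
$$|z(t)-\tilde z(t)|^2\le2\Lambda Q[u](t)\le Ct^{-\beta},$$
which completes the proof of (10).

Finally, let $t^*=\infty$. Then $|\dot q|^2+|F|^2\le CY\to0$. The force $F$ depends only on $z$, so every limit point of $z$ in the compact box $\mathcal B$ is an equilibrium. By (A3), there is at most one such point. ∎

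### D. Locality of the Critical Clearing Time

*Proof of Theorem 1.* Choose $C_1$ so that $T\ge4T_1$ and the right side of (10) is at most $m$ for $t\ge T$. We have $\psi_r(T)\le e^{LT}(eLT/r)^r$. We can therefore choose $C_2$ so that, for each of the constants $C$ used below,

$$Ce^{LT}\psi_r(T)\le(\ell/r)^r\qquad(r\ge\ell).\tag{19}$$

For $r\ge2\ell$, the right side is at most $2^{-2\ell}\le m$.

(i) The "only if" part is immediate. Suppose that $\mu^w(\tau)\ge s$. For $t\le T$, a quantity outside the window differs from its value for $\tau=0$ by at most $m$, by (8) and (19). Its margin is thus at least $m$. All limits therefore hold with margin $s$ up to time $T$, and $z(t;\tau)\in\mathcal B$ on $[\Lambda,T]$.

Let $t^*\ge T$ be the supremum of the times $t$ such that $z(\cdot\,;\tau)\in\mathcal B$ on $[\Lambda,t]$. For $t\ge\Lambda$, every coordinate of $z(t;0)$ lies at least $2m$ inside $\mathcal B$. Lemma 2 gives
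$$|y(t;\tau)-y(t;0)|\le m\qquad(T\le t\le t^*).$$
If $t^*$ were finite, $z(t^*;\tau)$ would lie in the interior of $\mathcal B$, contradicting the definition of $t^*$. Hence $t^*=\infty$, and the margin after time $T$ is at least $m$. Lemma 2 also gives convergence to the same equilibrium.

(ii) Let $u$ be the difference between the full and $R$-local trajectories. At buses with $d(i)\le R$, it satisfies the hypothesis of Lemma 1 with $b_i=0$. At the other buses,
$$M_\alpha\ddot u_\alpha+D_\alpha\dot u_\alpha=F_\alpha(q)-F_\alpha(q^*),$$
which is at most $C\psi_R(T)$ in magnitude on $[0,T]$, by (8). Lemma 1 and (19) give $|\mu^w-\mu_R|\le\varepsilon_R$. Together with (i), this proves (6).

For the integral bound, note that $|t_{cr}(s)-t_R(s)|\le t_R(s-\varepsilon_R)-t_R(s+\varepsilon_R)$, and that $t_R$ is monotone with values in $[0,\bar\tau]$. ∎

### E. Locality of the Sensitivities

*Proof of Theorem 2.* Fix $\tau$, and write each system in its own deviation variables as $M\ddot w+D\dot w=G(w,p)$. Then $u=w-\tilde w$ satisfies

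$$
\begin{aligned}
\tilde M\ddot u+\tilde D\dot u={}&\big[G(w,\tilde p)-G(\tilde w,\tilde p)\big]+\big[G(w,p)-G(w,\tilde p)\big]\\
&+(\tilde M-M)\ddot w+(\tilde D-D)\dot w .
\end{aligned}\tag{20}
$$

The first bracket obeys the Lipschitz bound in Lemma 1. We claim that, on $[0,T]$, the remaining terms at bus $i$ are bounded by

$$b_i=C\psi_{d(i)-1}(T)\max_{\operatorname{dist}(i,j)\le1}\|p_j-\tilde p_j\|_\infty .$$

For $i\in\mathcal F$, this holds because $G$ is Lipschitz in the data, the inertias agree, and (8) bounds $\dot w$.

For $i\notin\mathcal F$, we have $G_\alpha=F_\alpha(q^*+w)-F_\alpha(q^*)$. This expression does not contain $P_i$ or $E_i$, and it vanishes at $w=0$. Its derivatives in the data are therefore at most $C\max_{\alpha'\sim\alpha}|w_{\alpha'}|$. So (8) controls the second bracket and the damping term.

It remains to bound $\ddot w_\alpha$ for $i\notin\mathcal F$. The force $F_\alpha(q(t))$ is continuous at the switching times and is zero at $t=0$. Hence $v=\ddot w_\alpha$ solves $M_\alpha\dot v+D_\alpha v=\frac d{dt}F_\alpha$, with $M_\alpha v$ continuous and initially zero. By (8),
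$$|\ddot w_\alpha|\le\Lambda\sup\Big|\frac d{dt}F_\alpha\Big|\le C\psi_{d(i)-1}(T).$$
This proves the claim.

Lemma 1 now bounds every component of $u$ and $\dot u$ on $[0,T]$ by $\Lambda e^{LT}\max_ib_i$. The pre-fault values of the quantities in the window are among the data at distance at most $2\ell$. Thus $|\mu^w-\tilde\mu^w|\le\eta$ for

$$\rho_r=Ce^{LT}\psi_{r-2}(T)+\mathbf 1_{\{r\le2\ell\}} .$$

These weights are nonincreasing and are at most $A^{r+1}/r!$ for a suitable $A$. Applying Theorem 1(i) to both systems gives (7). ∎

*Proof of Corollary 1.* Inertia and damping do not affect $q^*$. Part (a) therefore follows from (7) with $\eta=\rho_r|\Delta p|$.

For (b), change $\theta_i^*$ alone by $h$, and adjust the injections at $i$ and its neighbors to preserve equilibrium. Only data at distance at least $r-1$ change, so $\eta\le\rho_{r-1}|h|$. By the chain rule, $dt_{cr}(s)/dh$ at $h=0$ is the sum in (b). Now apply (7). ∎

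## IV. Computation for Large Scale Systems

Theorem 1 leads to the following procedure for a tolerance $0<\varepsilon\le m/5$. The constant $C_3$, which depends only on $\Lambda$, is defined in the proof below.

---

**Algorithm 1 – Certified CCT from a Local Model**

i. **SET** $R$ to the least integer with $R\ge2\ell$ and $\varepsilon_R\le\varepsilon$.

ii. **SET** a grid $0=\tau_0<\dots<\tau_n=\bar\tau$ of spacing $h\le\varepsilon/(C_3e^{LT})$.

iii. **FOR** each $k$, simulate the $R$-local model on $[0,T]$ to obtain $\hat\mu_k$ within $\varepsilon$ of $\mu_R(\tau_k)$.

iv. **RETURN** $\hat t=\tau_{k-1}$ for the first $k$ with $\hat\mu_k<3\varepsilon$, or $\hat t=\bar\tau$ if there is no such $k$.

---

**Corollary 2.** *Assume the hypotheses of Theorem 1, and that each inertia on $\mathcal F$ is either zero or at least $1/\Lambda$. Then*
$$t_{cr}(5\varepsilon)-\varepsilon\le\hat t\le t_{cr}(0).$$
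*For fixed $\Lambda$ and $m$, it suffices to run $O(1/\varepsilon)$ simulations of duration $T$ on $\varepsilon^{-o(1)}$ buses, whatever the size of the network.*

*Proof.* Let $u$ be the difference between the full trajectories for clearing times $\tau<\tau'\le\tau+h$. Its forcing $g=M\ddot u+D\dot u$ is the sum of two terms. The first is bounded by $C_0\|u\|_\infty$. The second is bounded by $C$ and is supported on $\mathcal F$ during $[\tau,\tau')$.

Since $|u_\alpha(t)|\le\Lambda\int_0^t|g_\alpha|$, Gronwall's inequality gives $\|u\|_\infty\le Che^{LT}$ on $[0,T]$. The first term contributes at most $L\sup\|u\|_\infty$ to $\dot u_\alpha$. For $t\ge\tau'$, the second contributes nothing if $M_\alpha=0$, and at most $Ch$ if $M_\alpha\ge1/\Lambda$. So the monitored quantities differ by at most $C_3e^{LT}h\le\varepsilon$ on $[\tau',T]$, for a suitable $C_3\ge1$.

We have $|\hat\mu_k-\mu^w(\tau_k)|\le2\varepsilon$. In particular, $k=0$ passes the test, and each grid point up to $\hat t$ has $\mu^w\ge\varepsilon$. Take $\tau$ between two consecutive such points. Before time $\tau$, its trajectory equals that of the later point. Afterwards, it is within $\varepsilon$ of that of the earlier point. Thus $\mu^w(\tau)\ge0$, and Theorem 1(i) gives $\hat t\le t_{cr}(0)$.

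A point that fails the test has $\mu^w<5\varepsilon$, which gives the lower bound. Finally, the local model has at most $\Lambda^{R+2}$ free buses, and $R=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ as $\varepsilon\to0$. ∎

Two points about the hypothesis $\mu(0)\ge2m$ matter in applications.

a. For self-clearing faults, it is one static check shared by all faults. At fixed tolerance, screening a fault at each of $N$ buses takes $O(N)$ simulations of bounded size.

b. For an outage, it is a global condition that Algorithm 1 does not verify. It concerns a single trajectory and does not depend on the clearing time.

## V. Sharpness Results

Both examples below have unit voltages, $M_i=0$, $D_i=1$, self-clearing faults and only angle limits.

### A. The Angle Limit Cannot Exceed 90°

**Theorem 3.** *Let $\gamma>\pi/2$, and impose $|\delta_{ij}|\le\gamma$ at all times. There are $\Lambda,m,\bar\tau,\Delta>0$ and $\gamma_0<\pi/2$ such that, for every $R$, there are two networks with the following properties. Both satisfy (A1) and $\mu(0)\ge2m$, both have operating angles of magnitude at most $\gamma_0$, and their $R$-local models coincide. Nevertheless,*
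$$t_{cr}(s)\le\bar\tau-\Delta,\qquad\tilde t_{cr}(s)=\bar\tau\qquad(0\le s\le m).$$

Thus (6) cannot hold for both networks when $R$ is large. In the construction, a remote line decides whether a second feasible equilibrium exists.

*Proof.* Choose $\bar x\in(0,1)$ and $m\in(0,1]$ with $\pi/2+\bar x+2m\le\gamma$.

*The networks.* Bus 1 is tied to an infinite bus by a line of susceptance $1$ and operating angle $\alpha_1$. A line from bus 1 to bus 2, and a line from bus 2 to another infinite bus, each have susceptance $b$ and operating angle $-\alpha_2$. An unloaded path of $n=R+2$ buses, with susceptances $k$, hangs from bus 1. Its $j$th bus is tied to its own infinite bus by an unloaded line of susceptance $K_j$.

Write $\sigma(x)=\sin(x-\alpha_2)+\sin\alpha_2$. The angle deviations obey

$$
\begin{aligned}
\dot x_1&=\sin\alpha_1-\sin(\alpha_1+x_1)-b\sigma(x_1-x_2)-k\sin(x_1-r_1),\\
\dot x_2&=b\sigma(x_1-x_2)-b\sigma(x_2),\\
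\dot r_j&=k\sin(r_{j-1}-r_j)+k\sin(r_{j+1}-r_j)-K_j\sin r_j,
\end{aligned}\tag{21}
$$

where $r_0=x_1$ and $r_{n+1}=r_n$. The first network has all $K_j=K$. The second differs only in having $K_n=2K$.

The fault opens all lines at buses 1 and 2, and sets their injections to $2$ and $1$. The state at clearing is then $(2\tau,\tau,0,\dots,0)$. We take $\bar\tau=\bar x/2$.

*The parameters.* Put $g_b(x)=\sin(\alpha_1+x)-\sin\alpha_1+b\sigma(x/2)$. For $\alpha_1=\pi/2$ and $v=\tan(x/4)$,

$$g_b(x)=\sin\frac x2\,\Big[b\cos\alpha_2+bv\sin\alpha_2-\frac{4v}{1+v^2}\Big].$$

The function $4v/(1+v^2)$ vanishes at zero and is increasing and strictly concave on $[0,1]$. A secant through two of its points with $0<v<\tan(\bar x/4)$ therefore has positive slope and intercept. Write this secant as $b_0(\cos\alpha_2+v\sin\alpha_2)$, with $\alpha_2\in(0,\pi/2)$. Then $g_{b_0}'(0)>0$, $g_{b_0}(\bar x)>0$, and $g_{b_0}(\xi_0)<0$ for some $\xi_0\in(0,\bar x)$.

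Let $c_0=\min_{[0,\bar x]}\sigma'>0$. Now take $\alpha_1<\pi/2$ close to $\pi/2$ and $k\in(0,1]$ small, so that these three inequalities persist and

$$g_{b_0}(\xi_0)+k\xi_0<0,\qquad\cos\alpha_1+k\le b_0c_0.\tag{22}$$

Fix $0<\xi_1<\xi_2<\bar x$ with $g_{b_0}>0$ on $(0,\xi_1]\cup[\xi_2,\bar x]$. The function $g_b$ increases with $b$. Fix $b_1>b_0$ with $g_{b_1}\ge0$ on $[0,\bar x]$, and set

$$\Delta=\frac{\bar x-\xi_2}4,\qquad\lambda=\frac{(3+3b_1)\bar x}{\Delta},\qquad K=\frac\lambda{\cos\bar x}.$$

None of these constants depends on $R$. We will choose $b\in[b_0,b_1]$, so $\Lambda$ and $\gamma_0=\max(\alpha_1,\alpha_2)$ are also independent of $R$.

*An invariant region.* Let $\mathcal R$ be the polytope
$$0\le x_2\le x_1\le\bar x,\qquad x_2\le\bar x/2,\qquad0\le r_j\le\bar x .$$
On the face $x_1=\bar x$, we have $\dot x_1\le-g_b(\bar x)<0$. On the face $x_1=x_2$, (22) gives $\dot x_1-\dot x_2\ge(b_0c_0-\cos\alpha_1-k)x_1\ge0$. The signs on the other faces are immediate from (21). So $\mathcal R$ is invariant for both networks. It contains the fault-on trajectory, and all limits hold on it with margin $2m$.

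*The equilibria.* For fixed $x_1=x\in[0,\bar x]$, the path has an equilibrium in the invariant cube $[0,\bar x]^n$. This equilibrium is unique and continuous in $x$, because the path potential is strictly convex there. Let $f(x)=k\sin(x-r_1)$ be the resulting flow into the path in the first network, and let $\tilde f(x)$ be that in the second.

Written with difference quotients, the path equations have an irreducible, strictly diagonally dominant matrix with positive diagonal and nonpositive off-diagonal entries. Such a matrix has a positive inverse. So all $r_j$ and $\tilde r_j$ are positive when $x>0$. The difference $r-\tilde r$ solves a system of the same type, whose right side is positive in the last entry and zero elsewhere. Hence $\tilde r_1<r_1$. Since $f=\sum_jK_j\sin r_j$, we obtain
$$0<f(x)\le kx,\qquad\tilde f(x)>f(x)\qquad(0<x\le\bar x).$$

Let $b$ be the least value in $[b_0,b_1]$ for which $g_b+f\ge0$ on $[0,\bar x]$. By (22), $b>b_0$. Minimality then forces $g_b+f$ to vanish at some $x^\circ\in[\xi_1,\xi_2]$.

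Equilibria in $\mathcal R$ have $x_2=x_1/2$. They correspond to zeros of $g_b+f$ in the first network and of $g_b+\tilde f$ in the second. In the second network, the origin is thus the only equilibrium in $\mathcal R$. Since (21) is a gradient flow, every clearing time is $s$-stable, and $\tilde t_{cr}(s)=\bar\tau$.

*Trapping in the first network.* Clear the fault at $\tau=\bar\tau-\Delta=\xi_2/2+\Delta$, and restart the clock. Let $u$ be the state minus the equilibrium with $x_1=x^\circ$. Componentwise,
$$u(0)\ge u^\circ:=(\Delta,\Delta,-\bar x,\dots,-\bar x).$$

We have $\dot u=\Gamma(t)u$, where $\Gamma$ is an average of Jacobians over a segment in $\mathcal R$. Its off-diagonal entries are nonnegative. Its first two rows have absolute sums at most $3+3b_1$, so the first two entries of $\Gamma u^\circ$ are at least $-\lambda\Delta$. The other entries are at least $K\bar x\cos\bar x=\lambda\bar x$. Hence $\Gamma u^\circ+\lambda u^\circ\ge0$.

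The transition matrix of $\Gamma$ is entrywise nonnegative, so $u(t)\ge e^{-\lambda t}u^\circ$. In particular, $x_1(t)\ge x^\circ>0$ for all $t$, and the trajectory does not return to the operating point. ∎

The value of $b$ is tuned to $R$. Theorem 3 therefore rules out a uniform guarantee above 90°, but it does not rule out locality for typical parameters.

### B. The Window Must Grow as the Margin Shrinks

Consider an unloaded path of $2r$ buses, $r\ge2$, with unit susceptances. Let the fault inject power $1/2$ at one end for unit time. By the maximum principle, all bus angles stay in $[0,1/2]$. After clearing, their sum is $1/2$, and by the Poincaré inequality on the path they converge to their mean at rate at least $c/r^2$.

The angle $\delta$ of the middle line therefore satisfies
$$\int_0^\infty\sin\delta\,dt=\tfrac14,\qquad|\delta(t)|\le e^{-c(t-1)/r^2}\quad(t\ge1).$$
Times beyond $Cr^2\log r$ contribute at most $1/8$ to the integral. Hence $\max_t\delta\ge c/(r^2\log r)$.

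Give the middle line a limit $2m$ just below this bound, and give all other lines the limit $1$. Then $\mu(0)=2m$, and only the middle limit, at distance $r-1$, is violated. The window in Theorem 1(i) must consequently have radius at least $c\,(m\log(1/m))^{-1/2}$ for small $m$. A power of $1/m$ in (5) is thus necessary, although we do not claim that our exponents are optimal.

## VI. Conclusions

We have studied lossless networks with uniformly bounded local parameters and positive damping, under limits that after a fixed time enforce convexity of the energy. If instantaneous clearing leaves a fixed margin, the constrained CCT is determined near the fault and within a bounded time. Its dependence on remote local data decays factorially, even across changes in the mechanism of instability. For fixed voltages, the guarantee holds for every final angle limit below 90° and fails for every limit above 90°.

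Our constants are worst-case values and will be large under light damping. We have not tested how small a study area suffices in benchmark systems. Networks with transfer conductances or purely algebraic buses are not covered by these results.
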